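# On the Complexity of Learning Linear Rankings for Beam Search: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A beam search succeeds only if its ranking function keeps a good node on the beam at every depth. Xu and Fern (2007) classified the complexity of deciding whether some linear ranking function does so on a training set. We give a simpler proof of their classification in the same setting: breadth-first search, polynomial beam width and branching, and polynomial-time search spaces with rational features. Membership in NP follows from Cramer's rule, with the weight vector as the certificate. Both tractable classes follow from one count, together with linear programming. All three intractable classes follow from one short lemma about Exact Cover, which also improves two of them from six children and three targets to three children and two targets. Finally, we derive their beam-margin mistake bound for dead-end free data from a classical potential function.

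## 1. Introduction

Beam search explores a large space by keeping only the $b$ most promising nodes at each depth. Its success depends on how nodes are ranked, so it is natural to learn the ranking from solved examples. Daumé III and Marcu (2005) did this for structured prediction, and Xu et al. (2007) did it for planning, in both cases with linear ranking functions.

Xu and Fern (2007) studied the underlying consistency problem, which asks whether some weight vector keeps a target on the beam throughout every training instance. An extended treatment appears in Xu et al. (2009). We take their main result to be the complexity classification in Theorems 1–6 and Figure 2 of the 2007 paper: the problem is in NP, two subclasses are in P, and three subclasses are NP-complete. Their NP verifier receives beam trajectories and runs a polynomial-time linear programming algorithm on them. Their hardness proofs use two unrelated encodings, one of 3-SAT and one of Minimum Disagreement for halfspaces, whose hardness is imported from Höffgen et al. (1995).

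This paper proves the whole classification with less machinery. Our verifier just runs beam search, so membership in NP needs neither trajectory testing nor a linear programming algorithm. A single encoding gives all three hardness results, with no appeal to an earlier hardness result for learning. It produces $r$ lists of vectors, each of which always contains a vector of nonnegative score. The global condition "at most $r$ such vectors" then coincides with the local condition "no two in one list". A wide beam tests the first condition and a beam of width one tests the second.

We use two outside results: Exact Cover is NP-complete (Karp, 1972), and a system of rational linear inequalities can be solved or found infeasible in polynomial time (Khachiyan, 1979). The second is used only for the tractable classes, which contain linear feasibility as a special case. Borrowed ideas are credited where they appear.

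We also include a short proof of Xu and Fern's most general breadth-first convergence result, their Theorem 9. That proof is a modest streamlining by a textbook method.

## 2. Problem Setup

We follow the definitions of Xu and Fern (2007). A *search space* $\langle I,s,f,<\rangle$ has an initial node $I$, a successor function $s$, a feature map $f$ into $\mathbb R^m$, and a total order $<$ on nodes. A weight vector $w$ ranks nodes by the score $w\cdot f(v)$, with ties won by the node that is larger under $<$.

Breadth-first beam search of width $b$ starts from $B_0=\{I\}$. At depth $j$ it forms the candidate set $C_j=\bigcup_{v\in B_{j-1}}s(v)$ and keeps the $\min(b,|C_j|)$ highest ranked candidates as $B_j$.

A training set has $n$ instances. Instance $i$ consists of a search space and sets of *targets* $P_{i,0}=\{I_i\},P_{i,1},\dots,P_{i,d}$, one for each depth. We write $c$ for the largest number of children of a node and $t$ for the largest size of a target set. The training set is *dead-end free* if, for $j<d$, every node of $P_{i,j}$ has a child in $P_{i,j+1}$. We omit the instance index from $f$ and $<$.

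**Definition 1 (Breadth-First Consistency).** A weight vector is *consistent* if its beams satisfy $B_{i,j}\cap P_{i,j}\ne\emptyset$ for all $i$ and all $j\le d$. The problem is to decide, given a training set and $b$, whether such a vector exists.

The complexity results use the following conventions, where $N$ is the input size. Target sets are listed explicitly. A fixed polynomial in $N$ bounds $b$, $c$, and the time to evaluate $s$, $f$ and $<$. Features are rationals written in binary. These are Xu and Fern's assumptions, with the requirements of their verifier made explicit. The number of nodes may be exponential in $N$.

## 3. Computational Complexity

We begin with membership in NP. Search depends on a heuristic only through the ranking that it induces, an observation also used by Sakaue and Oki (2022). It is therefore enough to reproduce that ranking with weights of polynomial length. The next lemma is the classical argument for the weights of threshold functions (Muroga, 1971; see Frank & Tardos, 1987, for an algorithmic version). We prove it in full.

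**Lemma 1.** *Let $M\ge1$ be an integer and $A=\{-M,\dots,M\}^m$. For every $w\in\mathbb R^m$ there is a $u\in\mathbb Z^m$ with all $|u_k|\le m!\,M^m$ such that $\operatorname{sign}(a\cdot u)=\operatorname{sign}(a\cdot w)$ for all $a\in A$.*

*Proof.* Consider the finite system
$$a\cdot x\ \ge\ \operatorname{sign}(a\cdot w)\qquad\text{for all }a\in A\text{ with }a\cdot w\ge0,$$
where $\operatorname{sign}(0)=0$. A large multiple of $w$ solves it. Since $A=-A$, every solution has the same signs on $A$ as $w$.

Choose a solution $x$ with as many tight rows as possible. We claim that the tight rows span $\mathbb R^m$. Otherwise some $y\ne0$ is orthogonal to all of them. The system has each coordinate vector or its negative as a row, so after possibly negating $y$, some row has $a\cdot y<0$. Moving $x$ along $y$ until the first such row becomes tight gives a solution with more tight rows, a contradiction.

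Thus $Ex=\beta$ for a nonsingular matrix $E$ with rows in $A$ and some $\beta\in\{0,1\}^m$. Put $u=|\det E|\,x$. By Cramer's rule each $u_k$ is, up to sign, an $m\times m$ determinant with integer entries of absolute value at most $M$. ∎

**Theorem 1.** *Under the conventions of Section 2, breadth-first consistency is in NP.*

*Proof.* Feature vectors are computed in polynomial time, so a polynomial $L$ in $N$ bounds their bit length, and hence also $m$. Multiplying a difference of two feature vectors by all their denominators gives a vector in $A$, with $M=2^{2L+1}$. If $w$ is consistent, the vector $u$ of Lemma 1 therefore ranks every pair of nodes as $w$ does, and is also consistent. It has polynomial length, and we verify it by running beam search for $d$ steps on each instance. ∎

For the tractable classes we keep Xu and Fern's method of enumerating beams and solving for the weights. Enumerating only beams that contain a target lets one count cover both classes.

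**Theorem 2.** *Under the conventions of Section 2, one can find a consistent vector, or determine that there is none, in time $K^{nd}\operatorname{poly}(N)$, where $K=\min(t,cb)\,(cb)^{b-1}$. This is polynomial when $b,n,d$ are constants, and also when $b=t=1$.*

*Proof.* Choose the $nd$ beams one at a time, in order of depth within each instance. Each must consist of $\min(b,|C|)$ nodes of the candidate set $C$ determined by the preceding beam, and must contain a target. Such a beam can be written as a list of $b$ candidates, with repetition allowed and a target first. Since $|C|\le cb$, there are at most $K$ choices per beam and $K^{nd}$ in all.

A vector $w$ generates the chosen beams exactly when, at every step, each kept candidate $v$ outranks each discarded candidate $v'$. This requires $w\cdot(f(v)-f(v'))\ge0$ if $v'<v$, and strict inequality otherwise. By scaling $w$, we may replace each "$>0$" by "$\ge1$". Each of the at most $K^{nd}$ possibilities is thus settled by one linear program of polynomial size. ∎

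Since $K^{nd}\le(cb)^{bnd}$, this also recovers the exponential factor in Xu and Fern's bound for their exhaustive algorithm. We have kept the polynomial overhead explicit.

Linear programming cannot be avoided here. Even when $n=d=b=t=1$, a target with feature $0$ and a non-target with feature $-a$ impose $w\cdot a\ge0$ or $w\cdot a>0$, according to which wins ties. Any system $Hx\ge\beta$ can then be expressed as $Hx-x_0\beta\ge0$, $x_0>0$.

We turn to hardness. In *Exact Cover* we are given sets $X_1,\dots,X_m\subseteq\{1,\dots,r\}$ and asked for a subfamily that contains each element exactly once. Let $e_k$ be the $k$th coordinate vector. For each element $q$, put $\sigma_q=\sum_{k:\,q\in X_k}e_k$ and form the list
$$G_q:\qquad e_k\ \text{ for each }k\text{ with }q\in X_k,\qquad -\sigma_q,\qquad -\sigma_q .$$
The two copies of $-\sigma_q$ count as separate entries. Call an entry $g$ *active* under $w$ if $w\cdot g\ge0$.

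The closest precedent known to us is the work of Amaldi and Kann (1995), who use exact covers to prove hardness of finding a largest feasible subsystem of linear relations. Repeating a constraint to make it mandatory is a standard device in that area.

**Lemma 2.** *The following are equivalent:*

1. *There is an exact cover.*
2. *For some $w$, at most $r$ entries are active in total.*
3. *For some $w$, no two entries of the same list are active.*

*Proof.* Every list has an active entry, because if none of its $e_k$ is active then $-\sigma_q$ is. So (2) and (3) both say that, for some $w$, each list has exactly one active entry. That entry cannot be the repeated one, so the sets $X_k$ with $w_k\ge0$ form an exact cover.

Conversely, given an exact cover, put $w_k=m$ if $X_k$ is used and $w_k=-1$ otherwise. Each list has exactly one active $e_k$, and $-\sigma_q$ is inactive because $w\cdot\sigma_q\ge m-(m-1)>0$. ∎

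Conditions (2) and (3) translate directly into search spaces. The zero-feature target in (a) below and the stacking of layers in (c) are taken from Xu and Fern.

**Theorem 3.** *Under the conventions of Section 2, breadth-first consistency is NP-complete in each of the following classes:*

- *(a) $n=d=t=1$;*
- *(b) $b=d=1$, $c=3$, $t=2$;*
- *(c) $b=n=1$, $c=3$, $t=2$.*

*Parts (b) and (c) also hold with $c=6$ and $t=3$.*

*Proof.* Membership is Theorem 1. We reduce from Exact Cover, always letting non-targets win ties against targets.

(a) Give the root one target child with feature $0$ and, for each entry $g$ of each list, one non-target child with feature $g$. Set $b=r+1$. The children ranked above the target are exactly the active entries, so a consistent vector exists if and only if (2) holds.

For (b) and (c), make a triple of nodes for each pair $g,h$ of entries in the same list: two targets with features $-g$ and $-h$, and one non-target with feature $0$. The top node of the triple is a target unless $g$ and $h$ are both active. Hence (3) says that some $w$ puts a target at the top of every triple.

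(b) Make each triple the children of the root of its own instance.

(c) Make the triples the successive layers below a single root, with each node having the whole next layer as its children.

In both cases a beam of width one selects the top node of every triple, so a consistent vector exists if and only if (3) holds. All three constructions take polynomial time, and Lemma 2 shows that they are correct.

To obtain exactly $c=6$ and $t=3$, add to each triple one more copy of a target and two more copies of the non-target. This does not affect whether the top node is a target. ∎

Figure 1 matches these results to the original classification.

| $b$ | $n$ | $d$ | $c$ | $t$ | Complexity | Xu & Fern | Here |
|---|---|---|---|---|---|---|---|
| poly | any | any | poly | any | in NP | Thm. 1 | Thm. 1 |
| const | const | const | poly | any | in P | Thm. 2 | Thm. 2 |
| 1 | any | any | poly | 1 | in P | Thm. 3 | Thm. 2 |
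| poly | 1 | 1 | poly | 1 | NP-complete | Thm. 4 | Thm. 3(a) |
| 1 | any | 1 | 3 (6) | 2 (3) | NP-complete | Thm. 5 | Thm. 3(b) |
| 1 | 1 | any | 3 (6) | 2 (3) | NP-complete | Thm. 6 | Thm. 3(c) |

*Figure 1. The classification, with the original constants in parentheses.*

Neither constant in Theorem 3(b) can be lowered unless P = NP. The case $t=1$ falls under Theorem 2. If $c\le2$, an instance whose root has two target children is solved by every $w$ and can be dropped. Each remaining root has at most one target child, so Theorem 2 applies again.

Because Lemma 1 preserves the entire ranking, the proof of Theorem 1 also applies to best-first beam search with a polynomial number of steps.

## 4. Convergence of Online Updates

The algorithm LaSO-BR of Xu and Fern starts at $w=0$ and makes repeated passes over the instances, running beam search on each. Suppose a beam $B$, chosen from candidates $C$, misses $P_{i,j}$. The algorithm then sets $T=C\cap P_{i,j}$ and, with a fixed learning rate $\alpha>0$, updates
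$$w\leftarrow w+\alpha z,\qquad z=\frac1{|T|}\sum_{v^*\in T}f(v^*)-\frac1b\sum_{v\in B}f(v).$$
It continues the search from the beam $T$, and stops when a whole pass leaves $w$ unchanged. Let $R$ bound $\|f(v)-f(v')\|$ for all nodes $v,v'$ of the same instance.

**Definition 2 (Beam Margin).** Let $b'\ge0$ be an integer, $\delta_1>0$ and $\delta_2\ge0$. A vector $u$ has *beam margin* $(b',\delta_1,\delta_2)$ if the following holds for every target $v^*\in P_{i,j}$. Among the nodes $v\notin P_{i,j}$ reachable in $j$ steps, all satisfy $u\cdot(f(v^*)-f(v))\ge-\delta_2$, and all but at most $b'$ satisfy $u\cdot(f(v^*)-f(v))\ge\delta_1$.

Xu and Fern's beam margin with $\delta_1>0$, which their bound requires, implies this condition. Their proof follows Novikoff (1962) in bounding a norm and an inner product separately. We use the classical alternative of tracking one distance (Duda & Hart, 1973).

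**Theorem 4.** *Suppose the training set is dead-end free and a unit vector $u$ has beam margin $(b',\delta_1,\delta_2)$. If $b>b^*=(1+\delta_2/\delta_1)b'$, then LaSO-BR stops with a consistent vector after at most $(R/\delta_1)^2(1-b^*/b)^{-2}$ updates.*

*Proof.* Put $\gamma=\delta_1-(\delta_1+\delta_2)b'/b=\delta_1(1-b^*/b)>0$. Every search step starts from a beam containing a target, so dead-end freeness gives $T\ne\emptyset$. At an update all of $T$ has been discarded. Hence $|B|=b$, every node of $B$ outranks every node of $T$, and $z$ is the average of $f(v^*)-f(v)$ over $T\times B$. It follows that
$$\|z\|\le R,\qquad w\cdot z\le0,\qquad u\cdot z\ge\gamma .$$
In particular, $R>0$ if any update occurs. With $p=(\alpha R^2/\gamma)\,u$ we obtain
$$\|w+\alpha z-p\|^2-\|w-p\|^2=2\alpha\,w\cdot z-2\alpha\,p\cdot z+\alpha^2\|z\|^2\le-\alpha^2R^2 .$$
The squared distance to $p$ starts at $\alpha^2R^4/\gamma^2$, so there are at most $(R/\gamma)^2$ updates and the algorithm stops. Every update decreases this distance, so the final pass has no updates, and its weight vector is consistent. ∎

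Taking $b'=0$ gives the level-margin bound of Xu and Fern's Theorem 7.

## 5. Summary

We reproved Xu and Fern's classification of breadth-first consistency under their polynomiality assumptions. Short weight vectors give membership in NP, one count gives both tractable classes, and one family of lists gives all three intractable classes. For depth-one instances with beam width one, the resulting bounds of three children and two targets are optimal unless P = NP. We also recovered their beam-margin mistake bound for dead-end free data from one potential inequality.

## References

Amaldi, E., & Kann, V. (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science, 147*, 181–210.

Daumé III, H., & Marcu, D. (2005). Learning as search optimization: Approximate large margin methods for structured prediction. *ICML-05*.

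Duda, R. O., & Hart, P. E. (1973). *Pattern classification and scene analysis*. Wiley.

Frank, A., & Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica, 7*, 49–65.

Höffgen, K.-U., Simon, H.-U., & Van Horn, K. S. (1995). Robust trainability of single neurons. *Journal of Computer and System Sciences, 50*, 114–125.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of computer computations*, 85–103. Plenum.

Khachiyan, L. G. (1979). A polynomial algorithm in linear programming. *Soviet Mathematics Doklady, 20*, 191–194.

Muroga, S. (1971). *Threshold logic and its applications*. Wiley.

Novikoff, A. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.

Sakaue, S., & Oki, T. (2022). Sample complexity of learning heuristic functions for greedy-best-first and A* search. arXiv:2205.09963.

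Xu, Y., & Fern, A. (2007). On learning linear ranking functions for beam search. *ICML-07*.

Xu, Y., Fern, A., & Yoon, S. (2007). Discriminative learning of beam-search heuristics for planning. *IJCAI-07*.

Xu, Y., Fern, A., & Yoon, S. (2009). Learning linear ranking functions for beam search with application to planning. *Journal of Machine Learning Research, 10*, 1571–1610.
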